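# Intersection and Projection of Closed Convex Cones by Conic Rejection: A Nearest-Point Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Nilsson's theory of neuron populations rests on a theorem about closed convex cones in a real Hilbert space: both conic projection and intersection can be built from conic rejections and sums. The existing proof for intersection takes several pages.

We prove the whole theorem, under the same hypotheses, from one elementary inequality for obtuse triangles. The key step is to choose a nearest point in the *union* of the two cones. The inequality is then used once for projection and twice for intersection. The argument also expresses the intersection of any $m\geq2$ closed convex cones by $m+1$ rejections and sums.

The only result taken without proof is the existence of a unique nearest point in a nonempty closed convex set.

**Significance statement:** Rejection keeps the part of a signal that a cone fails to explain. It is surprising that such leftovers can be used to recover exactly what two cones share. This paper reduces that fact to two comparisons of distances.

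**Keywords:** Algebra of convex cones, conic rejection, metric projection, Moreau decomposition.

**MSC 2020 terms:** Geometry of Hilbert spaces [46C05], Convex sets without dimension restrictions [52A05].

## 1 Introduction

### 1.1 An algebra built on rejection

Nilsson (2023) models the information carried by a neuron population as a convex cone. Up to sign, an idealized population computes the *conic rejection* $a\,\neg\,b$, the cone generated by the residuals left when points of $a$ are projected onto $b$. The circuits for *conic projection* $a\,\llcorner\,b$ and for *intersection* depend on the following identities, which are the central mathematical result of that paper (its Sect. 4.5). For all closed convex cones $a$ and $b$ in a real Hilbert space, with sums and conic hulls taken closed,

$$
a\,\llcorner\,b=a\,\neg\,(a\,\neg\,b), \tag{1}
$$

and

$$
a\cap b=a\,\neg\,r=b\,\neg\,r=(a+b)\,\neg\,r,
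\qquad\text{where } r=(b\,\neg\,a)+(a\,\neg\,b). \tag{2}
$$

Almost all of the difficulty lies in (2). We give a short proof of both identities, without assuming finite dimension or finite generation. The biological model and the approximate-invariance estimates of the original paper are separate matters and are not treated here.

### 1.2 The nearest point of the union

Rejecting $r$ amounts to projecting onto its polar cone $k$. Take a point $\mathbf x$ of $a+b$, go to the nearest point $\mathbf q$ of $k$, and from there go to a nearest point $\mathbf u$ of $a\cup b$.

If $\mathbf u$ lay in only one of the cones, projecting it onto the other would bring it closer to $\mathbf q$. So $\mathbf u$ lies in both. If it differed from $\mathbf q$, it would then be a point of $k$ closer to $\mathbf x$ than $\mathbf q$ is. So $\mathbf q=\mathbf u\in a\cap b$. Each of these two steps takes one line of calculation.

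### 1.3 Outline of the paper

Sect. 2 supplies the definitions and textbook facts, and Sect. 3 proves the identities. Sect. 4 collects the results, Sect. 5 relates the argument to earlier work, and Sect. 6 concludes.

## 2 The algebra of convex cones

We keep the notation of Nilsson (2023). Throughout, $H$ is a real Hilbert space, boldface letters are vectors, and *cone* means a nonempty closed convex cone in $H$.

### 2.1 Conic hulls and polars

For $S\subseteq H$, write $\operatorname{Conic}(S)$ for the smallest cone containing $S$. The *polar* of $S$ is the cone

$$
\neg S\triangleq\{\mathbf z\in H\mid\langle\mathbf z,\mathbf y\rangle\leq0\text{ for all }\mathbf y\in S\}.
$$

For fixed $\mathbf z$, the set $\{\mathbf y\mid\langle\mathbf z,\mathbf y\rangle\leq0\}$ is a cone, so it contains $S$ exactly when it contains $\operatorname{Conic}(S)$. Hence a polar can be tested on generators:

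$$
\neg\operatorname{Conic}(S)=\neg S. \tag{3}
$$

### 2.2 The projection and Moreau decomposition theorems

By the projection theorem (Luenberger, 1969), a nonempty closed convex set $d\subseteq H$ contains exactly one point $P_d\mathbf x$ nearest to a given $\mathbf x\in H$. When $d$ is a cone, we also have (Moreau, 1962)

$$
\mathbf x-P_d\mathbf x\in\neg d,\qquad\langle P_d\mathbf x,\mathbf x-P_d\mathbf x\rangle=0, \tag{4}
$$

$$
\mathbf x-P_d\mathbf x=P_{\neg d}\,\mathbf x. \tag{5}
$$

For completeness, here is the usual verification. Put $\mathbf p=P_d\mathbf x$ and $\mathbf z=\mathbf x-\mathbf p$. For $\mathbf y\in d$ and $t\geq0$, the point $\mathbf p+t\mathbf y$ lies in $d$, so $\|\mathbf z-t\mathbf y\|^2$ is smallest at $t=0$. Differentiation gives $\langle\mathbf z,\mathbf y\rangle\leq0$. For $\mathbf y=\mathbf p$, all $t\geq-1$ are allowed, so $\langle\mathbf z,\mathbf p\rangle=0$. This proves (4). Now $\mathbf z\in\neg d$, and every $\mathbf y\in\neg d$ satisfies

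$$
\|\mathbf x-\mathbf y\|^2=\|\mathbf p\|^2+\|\mathbf z-\mathbf y\|^2-2\langle\mathbf p,\mathbf y\rangle\geq\|\mathbf p\|^2=\|\mathbf x-\mathbf z\|^2,
$$

which proves (5).

### 2.3 Basic operations on convex cones

The *sum*, *conic projection*, and *conic rejection* of cones $a$ and $b$ are

$$
\begin{aligned}
a+b&\triangleq\operatorname{Conic}(a\cup b),\\
a\,\llcorner\,b&\triangleq\operatorname{Conic}\{P_b\mathbf x\mid\mathbf x\in a\},\\
a\,\neg\,b&\triangleq\operatorname{Conic}\{\mathbf x-P_b\mathbf x\mid\mathbf x\in a\}.
\end{aligned}
$$

By (5), rejection can also be written as

$$
a\,\neg\,b=\operatorname{Conic}\{P_{\neg b}\,\mathbf x\mid\mathbf x\in a\}. \tag{6}
$$

## 3 Properties of the algebra of convex cones

### 3.1 A well-known inequality

Projecting a point $\mathbf w\notin d$ onto a cone $d$ moves it closer to every point of a half-space containing $d$.

**Lemma.** Let $d$ be a cone, and let $\mathbf w,\mathbf y\in H$ satisfy $\langle\mathbf y,\mathbf w-P_d\mathbf w\rangle\leq0$. Then

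$$
\|\mathbf y-P_d\mathbf w\|^2+\|\mathbf w-P_d\mathbf w\|^2\leq\|\mathbf y-\mathbf w\|^2.
$$

*Proof.* Put $\mathbf p=P_d\mathbf w$. The left side minus the right side is $2\langle\mathbf y-\mathbf p,\mathbf w-\mathbf p\rangle$. By (4), this equals $2\langle\mathbf y,\mathbf w-\mathbf p\rangle\leq0$. ∎

### 3.2 Conic projection by conic rejections

We first prove (1) for arbitrary cones $a$ and $b$.

Let $\ell=\neg(a\,\neg\,b)$. By (3) and (4), $b\subseteq\ell$. Fix $\mathbf x\in a$. Every $\mathbf y\in\ell$ satisfies $\langle\mathbf y,\mathbf x-P_b\mathbf x\rangle\leq0$, so the lemma gives $\|\mathbf x-P_b\mathbf x\|\leq\|\mathbf x-\mathbf y\|$. Since $P_b\mathbf x\in\ell$, this means that $P_b\mathbf x=P_\ell\,\mathbf x$. Taking conic hulls over $\mathbf x\in a$ and using (6) gives (1). ∎

### 3.3 Intersection by conic rejections and sums

We now prove (2) for arbitrary cones $a$ and $b$.

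Let

$$
c=a\cap b,\qquad r=(b\,\neg\,a)+(a\,\neg\,b),\qquad k=\neg r.
$$

By (3), a vector $\mathbf q$ belongs to $k$ exactly when

$$
\langle\mathbf q,\mathbf u-P_b\mathbf u\rangle\leq0\ \text{ for all }\mathbf u\in a,
\qquad
\langle\mathbf q,\mathbf v-P_a\mathbf v\rangle\leq0\ \text{ for all }\mathbf v\in b. \tag{7}
$$

In particular, $c\subseteq k$ by (4).

Fix $\mathbf x\in a+b$ and put $\mathbf q=P_k\mathbf x$. Let $\mathbf u$ be whichever of $P_a\mathbf q$ and $P_b\mathbf q$ is closer to $\mathbf q$, taking either in a tie. Then $\mathbf u$ is a point of $a\cup b$ nearest to $\mathbf q$. By symmetry, we may assume that $\mathbf u\in a$.

**Step 1: $\mathbf u$ lies in both cones.** By (7), the lemma applies with $(d,\mathbf w,\mathbf y)=(b,\mathbf u,\mathbf q)$. Thus

$$
\|\mathbf q-P_b\mathbf u\|^2+\|\mathbf u-P_b\mathbf u\|^2\leq\|\mathbf q-\mathbf u\|^2\leq\|\mathbf q-P_b\mathbf u\|^2, \tag{8}
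$$

where the last inequality holds because $P_b\mathbf u\in a\cup b$. Hence $\mathbf u=P_b\mathbf u\in c$. Being nearest to $\mathbf q$ in the union, $\mathbf u$ is nearest in each cone, so $\mathbf u=P_a\mathbf q=P_b\mathbf q$.

**Step 2: $\mathbf q=\mathbf u$.** By (4) and (3), $\mathbf q-\mathbf u\in\neg(a\cup b)=\neg(a+b)$, so $\langle\mathbf x,\mathbf q-\mathbf u\rangle\leq0$. The lemma therefore applies with $(d,\mathbf w,\mathbf y)=(a,\mathbf q,\mathbf x)$. Thus

$$
\|\mathbf x-\mathbf u\|^2+\|\mathbf q-\mathbf u\|^2\leq\|\mathbf x-\mathbf q\|^2\leq\|\mathbf x-\mathbf u\|^2, \tag{9}
$$

where the last inequality holds because $\mathbf u\in c\subseteq k$. Hence $\mathbf q=\mathbf u\in c$.

So $P_k$ maps $a+b$ into $c$. It also fixes every point of $c$, since $c\subseteq k$. For every cone $s$ with $c\subseteq s\subseteq a+b$, the image of $s$ under $P_k$ is therefore exactly $c$, and (6) gives $s\,\neg\,r=c$. The choices $s=a$, $s=b$, and $s=a+b$ are the three formulas in (2). ∎

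**Example 1** (Two adjacent wedges). In $\mathbb R^2$, take $a=\operatorname{Conic}\{(1,0),(1,1)\}$ and $b=\operatorname{Conic}\{(1,1),(0,1)\}$. The rejections $a\,\neg\,b$ and $b\,\neg\,a$ are the rays through $(1,-1)$ and $(-1,1)$, so $k$ is the whole diagonal line. Projection onto $k$ sends the quadrant $a+b$ onto the ray through $(1,1)$, which is $c$. The condition $\mathbf x\in a+b$ in Step 2 cannot be dropped: $P_k$ fixes $(-1,-1)$, which is not in $c$.

### 3.4 Intersection of several cones

This extension is not needed for (1) or (2). Let $a_1,\ldots,a_m$ be cones, $m\geq2$, and put $a_{m+1}=a_1$. We show that every cone $s$ with $a_1\cap\cdots\cap a_m\subseteq s\subseteq a_1+\cdots+a_m$ satisfies

$$
a_1\cap\cdots\cap a_m=s\,\neg\,r,\qquad\text{where } r=\sum_{i=1}^m(a_i\,\neg\,a_{i+1}). \tag{10}
$$

Let $c$ be the intersection and $k=\neg r$. Again $c\subseteq k$ by (3) and (4). For $\mathbf x\in s$, put $\mathbf q=P_k\mathbf x$, and let $\mathbf u$ be a point closest to $\mathbf q$ among $P_{a_1}\mathbf q,\ldots,P_{a_m}\mathbf q$.

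Whenever $\mathbf u\in a_i$, the chain (8) holds with $a_{i+1}$ in place of $b$ and gives $\mathbf u\in a_{i+1}$. Going around the cycle shows that $\mathbf u\in c$, and hence that $\mathbf u=P_{a_i}\mathbf q$ for every $i$. Then $\mathbf q-\mathbf u\in\neg(a_1+\cdots+a_m)$, so (9) holds and gives $\mathbf q=\mathbf u\in c$. Since $P_k$ fixes the points of $c$, it maps $s$ onto $c$, and (6) gives (10). ∎

## 4 Results

Identities (1) and (2) hold for all closed convex cones in any real Hilbert space, with closed sums and conic hulls. This is the full generality of Nilsson's theorem, and it includes finitely generated cones and closed subspaces.

The proof also gives a pointwise form of (2). A nearest point of $k$ that lies in $c\subseteq k$ is a nearest point of $c$. With $r$ as in (2), we therefore have

$$
P_{a\cap b}\,\mathbf x=\mathbf x-P_r\mathbf x\qquad\text{for every }\mathbf x\in a+b. \tag{11}
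$$

Formula (10) intersects $m$ cones using $m+1$ rejections arranged in two layers. Repeated use of (2) takes $3(m-1)$ rejections.

## 5 Discussion

### 5.1 The original proof

The closest earlier work is Nilsson (2023, Sects. 4.5.2–4.5.3), which we cite in its version of August 2026. We know of no independent proof of (2). The identities, the auxiliary cone $k$, and the two-stage plan are Nilsson's. That plan first shows $P_a\mathbf q=P_b\mathbf q$ for $\mathbf q\in k$, and then shows that the common residual vanishes when $\mathbf q$ is the projection of a point of $a+b$.

The main simplification is in the first stage. The original handles both cones at once, through four Moreau decompositions with eight component vectors. It adds two inner-product identities, bounds their cross terms, and completes a square to force two residuals to vanish together. It then identifies the projections by the uniqueness part of Moreau's theorem.

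Choosing the nearer of $P_a\mathbf q$ and $P_b\mathbf q$ leaves one residual and no cross terms, and the whole calculation is replaced by (8). This choice is also what lets the argument pass around a cycle of $m$ cones.

The other savings are smaller. Step 2 recasts Nilsson's closing inner-product computation as a second use of the same lemma. Sect. 3.2 reaches the same pointwise identity as the original proof of (1), without the bipolar identity.

### 5.2 Projection methods

The lemma is classical. It is the distance inequality for projection onto a half-space, which underlies the relaxation methods of Agmon (1954) and Motzkin and Schoenberg (1954). Pang (2012) uses the supporting half-spaces produced by projections and notes that, for cones, their boundaries pass through the origin.

Using a strict decrease in distance to force a point to be fixed is also standard, notably in the theory of attracting maps (Bauschke and Borwein, 1996). There the reference point is a common fixed point of the maps. In Step 1, the reference point $\mathbf q$ is not yet known to lie in either cone, and (7) takes the place of that assumption. Step 2 is similar in spirit to arguments about one projection preserving another convex set, which occur in semigroup theory (see, e.g., Manavi et al., 2005).

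### 5.3 Algebras of projectors

Zarantonello (1971) and Bauschke et al. (2018) study when sums and differences of projectors onto cones are again projectors. This yields formulas for the projector onto an intersection under compatibility conditions on the cones. Formula (11) needs no such condition, but it involves the auxiliary cone $r$ and is restricted to points of $a+b$.

## 6 Conclusions

For closed convex cones in a real Hilbert space, conic projection and intersection reduce to rejection and sum because the side opposite a right or obtuse angle of a triangle is the longest. Once a nearest point of the union has been chosen, the intersection theorem needs only the two comparisons (8) and (9).
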